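\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\TSP}{\mathrm{TSP}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Integer-affine encodings of the Travelling Salesman Problem into
One-in-Two Assignment have optimal dimension $n^{3/2+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-in-Two Assignment is the Linear Assignment Problem in which the
diagonal entries are grouped in pairs, and exactly one entry of each
pair must be used. Caracciolo, Fichera and Sportiello gave a linear
reduction from SAT to this problem, and proposed its constraints as the
core of what separates the Travelling Salesman Problem (TSP) from
Assignment.

In this paper we find how many such constraints it takes to recover TSP.
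We consider encodings in which the pattern of the instance is fixed, and
the weights are affine functions of the distances with integer
coefficients of any size and sign. For $n$ cities we construct an
encoding of dimension $O(n^{3/2}\log^2 n)$, and we prove that the
exponent $3/2$ is optimal. More strongly, in any such encoding by an
Assignment instance of dimension $2^{n^{o(1)}}$, side constraints of
whatever form must involve $n^{3/2-o(1)}$ entries. The proof uses no
complexity assumption. In contrast, general mixed-integer formulations of
polynomial size need only $O(n\log n)$ integer variables.
\end{abstract}

\section{Introduction}

Any two NP-complete problems can be translated into each other, but the
theory says little about the size of the shortest translation. For
optimization problems the usual translations have a simple form. One
builds a combinatorial structure which depends only on the size of the
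instance, and writes on it some linear combinations of the original
costs. Within this class one can hope to find the best possible size, and
so to measure the distance between two problems. We do this for the
Travelling Salesman Problem and One-in-Two Assignment.

\subsection{Motivations and earlier work}

Caracciolo, Fichera and Sportiello \cite{CFS} introduced One-in-Two
Matching and Assignment, with linear reductions from SAT and to
3-Dimensional Matching. They observed that a one-in-two constraint
amounts to forbidding one cycle of length two in a permutation. They
argued that linearly many of these prohibitions already hold the
essential difficulty of TSP, where all short cycles are forbidden. This
raises the question whether their linear reduction extends from SAT to
TSP itself. With one boolean variable per arc, it gives a dimension at
least quadratic in the number $n$ of cities.

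The closest lower bounds we know come from polyhedral combinatorics.
Grochow \cite{Gro}, using Rothvoss's theorem \cite{Rot}, showed that the
Hamiltonian cycle polynomial is a monotone projection of the permanent
only in dimension $2^{\Omega(n)}$. This is the counterpart of having no
one-in-two constraints at all. Cevallos, Weltge and Zenklusen \cite{CWZ}
showed that a mixed-integer formulation of the TSP polytope of
subexponential size needs $\Omega(n/\log n)$ integer variables, and a
one-in-two constraint costs one binary variable. They also showed that
$O(n\log n)$ integer variables suffice at polynomial size. So no bound on
general integer variables can take us beyond $n\log n$.

The answer is $n^{3/2+o(1)}$. The reason is that a one-in-two variable
acts on just two entries of the matrix. Entries can be addressed through
a row and a column, and we prove that no network of auxiliary rows and
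columns, of dimension $2^{n^{o(1)}}$, addresses the arcs of a tour
substantially better.

\subsection{Definition of Marked Assignment Problem}

Our lower bound does not use the form of the constraints, so we define a
more general problem. We identify a matrix of dimension $N$ with the
bipartite graph of its finite entries. In the scheme of \cite{CFS},
\[
\begin{array}{l|l}
\multicolumn{2}{l}{\textbf{Marked Assignment Problem:}}\\
\hline
\text{bipartite graph $G$, $N$ rows, $N$ columns;}
  & \text{perfect matching $M$ of $G$,}\\
\text{set $Z$ of $t$ marked edges;}
  & \text{with } M\cap Z\in\Sigma;\\
\text{family $\Sigma$ of subsets of $Z$;}
  & \text{minimize } \sum_{e\in M}w_e.\\
\text{integer weights } w_e. &
\end{array}
\]
A perfect matching with $M\cap Z\in\Sigma$ is \emph{allowed}, and
$\sigma=M\cap Z$ is its \emph{spin configuration}.

\emph{One-in-Two Assignment} is the case in which $N$ is even, $Z$ is the
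diagonal, and $\Sigma$ asks for exactly one of $(2i-1,2i-1)$ and
$(2i,2i)$ for each $i$. In this case $t=N$. An Assignment instance of any
dimension with $k$ one-in-two constraints has $t\le 2k$.

\subsection{Definition of encodings, and results}

An \emph{arc} is an ordered pair of distinct cities in $\{1,\dots,n\}$,
and $A$ is the set of arcs. A \emph{tour} $\tau\subseteq A$ is a directed
Hamiltonian cycle. We identify sets of arcs with their indicator vectors.
For non-negative integer distances $d=(d_\alpha)_{\alpha\in A}$, put
$\TSP(d)=\min_\tau \tau\cdot d$. Logarithms are in base two.

An \emph{encoding} of the $n$-city TSP consists of $G$, $Z$, $\Sigma$,
independent of $d$, and of weights
\[
w_e(d)=\gamma_e+\ell_e\cdot d,\qquad \gamma_e\in\Z,\quad \ell_e\in\Z^A,
\]
such that for every $d$ the least weight of an allowed matching is
$\TSP(d)$. A weight may involve all the distances, and different weights
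may cancel. The encoding need not be efficiently constructible.

\begin{theorem}\label{th.up}
The $n$-city TSP has an encoding into One-in-Two Assignment of dimension
$O(n^{3/2}\log^2 n)$, in which every finite weight is zero or a single
distance.
\end{theorem}

\begin{theorem}\label{th.low}
There are absolute constants $C,\delta_0>0$ with the following property.
Let $n\ge4$ and $\log\log n/\log n\le\delta\le\delta_0$. Every encoding
of the $n$-city TSP into Marked Assignment of dimension
$N\le 2^{n^\delta}$ has
\[
t\ \ge\ n^{3/2-C\sqrt\delta}.
\]
\end{theorem}

Thus the least dimension of an encoding into One-in-Two Assignment is
$n^{3/2+o(1)}$. Some restriction on $N$ is necessary in
Theorem~\ref{th.low}. The dynamic program of Held and Karp \cite{HK} is a
shortest path problem, and gives an encoding with $t=0$ and $N=2^{O(n)}$.

\section{Proof of reduction from TSP to One-in-Two Assignment}
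\label{sec.up}

We use the following construction from \cite[section 2]{CFS}. Suppose
that each clause $K$ of a formula involves $k_K$ variables, and comes
with a matrix $W_K$ of dimension $2k_K$, whose rows and columns are
indexed by the pairs (variable, truth value). A truth assignment selects
a principal submatrix of dimension $k_K$ in each $W_K$. Then there is a
One-in-Two instance of dimension $4\sum_K k_K$ whose allowed matchings
correspond to a truth assignment, together with a perfect matching in
each selected submatrix. For a disjunction, \cite{CFS} gives a matrix
whose submatrix has a perfect matching exactly when the clause is
satisfied.

We give weight zero to the diagonal of this instance, to its
truth-setting entries, and to the entries of the disjunctions. One
further clause will carry the distances.

\subsection{Distributing the arcs into cells}

We address an arc by two variables, as in the product encoding
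\cite{Chen}, and avoid collisions by hashing with several choices, as in
\cite{FPSS}. Put $s=\lceil4\sqrt n\,\rceil$ and
$k=\lceil\log n\rceil+2$. Take independent uniformly random maps
$f_i,g_i$ from the cities to $\{1,\dots,s\}$, for $i=1,\dots,k$. The
\emph{cell} $(i,x,y)$ contains the arcs $(a,b)$ with $f_i(a)=x$ and
$g_i(b)=y$.

Fix $j\le n$ arcs with distinct tails and distinct heads, and reveal
their $kj$ cells one at a time. Each repeats an earlier cell with
conditional probability at most $n/s^2\le1/16$. So the probability of
seeing fewer than $j$ distinct cells is at most
\[
2^{kj}\,16^{-(k-1)j}\le(4n^3)^{-j}.
\]
There are at most $n^{2j}$ such sets of arcs, and
$\sum_{j\ge1}(4n)^{-j}<1$. We fix maps for which none of these events
occurs. By Hall's theorem, the arcs of every tour can then be placed in
distinct cells containing them.

\subsection{The formula and the weighted clause}

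For each cell $Q=(i,x,y)$ take a \emph{tail variable} $u_{Q,a}$ for every
$a\in f_i^{-1}(x)$, and a \emph{head variable} $v_{Q,b}$ for every
$b\in g_i^{-1}(y)$. There are $2kns=O(n^{3/2}\log n)$ variables. Call an
assignment \emph{valid} if
\begin{itemize}
\item each cell has either no true variable, or exactly one true tail
variable and one true head variable;
\item the pairs $(a,b)$ selected by the cells are the arcs of a tour,
each occurring once.
\end{itemize}
By the choice of the maps, every tour comes from a valid assignment.

Validity is checked by a non-deterministic circuit with
$O(n^{3/2}\log^2n)$ gates. With a linear number of gates we check the
first condition, and that each city has exactly one true tail variable.
With $O(\log n)$ gates per variable we compute the binary name of the
true head of each cell, and from these the successor $\pi(a)$ of each
city. Finally we guess names $a_1,\dots,a_n$, and sort the pairs
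$(a_1,a_2),\dots,(a_n,a_1)$ by their first entries. Batcher's network
\cite{Bat} does this with $O(n\log^3n)$ gates. We require the result to
be $(1,\pi(1)),\dots,(n,\pi(n))$. With one new variable per gate, the
circuit becomes a SAT formula of total length $O(n^{3/2}\log^2 n)$.

The weighted clause involves all tail and head variables. Its finite
entries are, for $a\neq b$,
\[
\begin{array}{c|c|c}
\text{row}&\text{column}&\text{weight}\\ \hline
(\text{any variable},\text{False})&\text{the same pair}&0\\
(u_{Q,a},\text{True})&(v_{Q,b},\text{True})&d_{ab}\\
(v_{Q,b},\text{True})&(u_{Q,a},\text{True})&0
\end{array}
\]
For a valid assignment the selected submatrix has exactly one perfect
matching. It fixes the false variables and exchanges the two true
variables of each occupied cell. Its weight is the length of the tour.
This proves Theorem~\ref{th.up}.

\section{Structure of the tours at fixed spins}
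\label{sec.twins}

We now fix an arbitrary encoding. We use repeatedly the duality theorem
for Assignment \cite[chapter 17]{Sch}:

\begin{description}
\item[Duality:] in a bipartite graph with a perfect matching and integer
weights $w$, there are integers $y$ on the vertices such that all
\emph{reduced weights} $w_{rc}-y_r-y_c$ are non-negative, and the perfect
matchings of least weight are those whose edges all have reduced weight
zero.
\end{description}

In particular, the optimal perfect matchings are all the perfect
matchings of a subgraph.

\subsection{Matchings which represent tours}
\label{ssec.face}

Write $\gamma(M)$, $\ell(M)$ and $w(M;d)$ for sums over $M$, and put
$p(M)=w(M;\mathbf 1)$. As in \cite{Gro}, we begin by passing to a face.

Let $M$ be allowed, so that $\gamma(M)+\ell(M)\cdot d\ge\TSP(d)$ for all
$d$. Taking $d=0$ gives $\gamma(M)\ge0$. Taking large multiples of $d$
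gives $\ell(M)\cdot d\ge\TSP(d)$, and hence $\ell(M)\ge0$. If $d$ is the
indicator of the arcs outside the support of $\ell(M)$, we find
$\TSP(d)=0$, so this support contains a tour. By integrality,
\begin{equation}\label{eq.dom}
\gamma(M)\ge0,\qquad \ell(M)\ge\tau\quad\text{for some tour }\tau.
\end{equation}
Therefore $p(M)\ge n$, and if equality holds then $\ell(M)$ is a tour.

Every tour $\tau$ arises in this way. Indeed, for
$d=2\cdot\mathbf 1-\tau$ an optimal allowed matching has
$n=w(M;d)\ge p(M)\ge n$. So $\ell(M)$ is a tour of length $n$, which must
be $\tau$.

For $\sigma\in\Sigma$, let $\cM_\sigma$ be the set of perfect matchings
with $M\cap Z=\sigma$ and $p(M)=n$, and let $\cT_\sigma$ be the set of
their tours. If $\cM_\sigma$ is not empty, it is the set of all perfect
matchings of a subgraph $G_\sigma$. To see this, delete the edges of
$Z\setminus\sigma$ and the other edges which touch an edge of $\sigma$,
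and apply duality to $p$.

\subsection{Twin arcs}

The set $\cT_\sigma$ can be very large. In the assign neighbourhood of
Sarvanov and Doroshko (see \cite{DW,Gut}), half of the cities are put in
a fixed cyclic order and the others are assigned to the gaps. This gives
$(n/2)!$ tours with no side constraint. However, if city $c$ goes between
$a$ and $b$, this choice is displayed twice, by the arc $(a,c)$ and by
the arc $(c,b)$. We show that such a repetition is unavoidable. Put
\[
\Lambda=\lceil\log(2nN^2)\rceil+12 .
\]

\begin{lemma}\label{lem.twins}
Let $H$ be a spanning subgraph of $G$ such that $\ell(M)$ is a tour for
every perfect matching $M$ of $H$. To each of these tours $\tau$ one can
attach a binary \emph{record} of length at most $C_1n\log\Lambda$, and a
family of disjoint pairs of arcs of $\tau$, called \emph{twins}, with the
following property. A decoder which knows $H$ can recover $\tau$ from the
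record and any subset of $\tau$ which meets every pair of twins. Here
$C_1$ is an absolute constant.
\end{lemma}

Let $L_0$ be the set of arcs common to all tours of $H$, and let
$\nu=n-|L_0|$. We prove the lemma by induction on $\nu$, with a record of
length at most $C_1\nu\log\Lambda$ and twins outside $L_0$. The case
$\nu=0$ is trivial. Whenever the decoder has to make a choice, it follows
a fixed rule, known to the encoder. At each stage it will know how many
bits to read, so records can be padded to a common length.

\subsection{Labels, potentials and a forest}

Discard the edges of $H$ which lie in no perfect matching. For each arc
$\alpha$, apply duality to the weights $(\ell_e)_\alpha$. If
$\alpha\in L_0$, the reduced weights sum to zero on every perfect
matching. Otherwise they sum to $\ell(M)_\alpha\in\{0,1\}$. Hence they
are all $0$ or $1$. Let $L(e)$ be the set of arcs for which $e$ has
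reduced weight $1$. The tour of $M$ is the disjoint union of $L_0$ and
the sets $L(e)$, $e\in M$.

If $|L(e)|=i\ge2$, replace $e$ by a path with $2i-1$ edges. Its odd edges
carry the $i$ arcs, and its even edges are blank. A perfect matching uses
either all the odd edges or all the even ones, so perfect matchings and
their tours are preserved. Now every edge is blank or is labelled by one
arc, and there are at most $2nN^2$ vertices. Again keep only the edges
which lie in a perfect matching.

Each city $a$ has two \emph{ends}, $a^+$ and $a^-$. The arc
$\alpha=(a,b)$ uses the tail end $a^+$ and the head end $b^-$. Let
$\partial\alpha\in\Z^{2n}$ be the indicator of these two ends. For each
end, the number of edges of $M$ whose label uses it does not depend on
$M$. Applying duality to each end, we obtain a map $\phi$ from the
vertices to $\Z^{2n}$ such that, for an edge between row $r$ and column
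$c$,
\begin{equation}\label{eq.phi}
\phi(c)-\phi(r)=
\begin{cases}
\partial\alpha&\text{if the edge has label }\alpha,\\
0&\text{if the edge is blank.}
\end{cases}
\end{equation}
A \emph{node} is a non-empty level set of $\phi$. It is \emph{odd} if it
has an odd number of vertices. All of this is known to the decoder.

Fix a perfect matching $M$ with tour $\tau$. Its $\nu$ labelled edges
form a multigraph $F$ on the nodes. Their labels use disjoint ends. So,
by \eqref{eq.phi}, along a trail of $F$ the potential changes by $\pm1$
in exactly the ends used by the trail. In particular no trail is closed,
and $F$ is a forest. Blank edges stay inside nodes, so the nodes of odd
degree in $F$ are exactly the odd nodes. There are at most $2\nu$ of
them.

By repeatedly removing a path between two nodes of odd degree, decompose
$F$ into edge-disjoint paths, such that each odd node is an endpoint of
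exactly one. Call an edge \emph{isolated} if it is a whole component of
$F$. A component with $i\ge2$ edges gives at most
$\lfloor(i+1)/2\rfloor\le2i/3$ paths. With at most $\nu/\Lambda$ cuts in
total, divide the paths into \emph{pieces} of at most $\Lambda$ edges.
The number of pieces other than isolated edges is at most
\begin{equation}\label{eq.pieces}
2\nu/3+\nu/\Lambda\le3\nu/4 .
\end{equation}

\subsection{The record}

The record has five parts.

\paragraph{Tokens.}
Put a token at each of the two endpoints of each piece, and call these
two tokens \emph{partners}. So there is one token for each odd node and
there are two for each cut, at most $2\nu$ in all. The \emph{position} of
a token is initially the value of $\phi$ at its node. We record the
number of cuts, their nodes, and which odd nodes belong to isolated
edges. A node has a name of $\Lambda$ bits, so this takes $O(\nu)$ bits.
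The decoder now has a numbered list of the tokens and their positions. It
does not know which are partners.

\paragraph{Collecting the ends.}
We move partners towards each other in rounds. A token is \emph{active}
until its position equals that of its partner. In a round, let $V$ be the
set of positions of the active tokens. By Lemma~\ref{lem.order} in the
appendix, we can order $V$ and give each $z\in V$ a list $I(z)$ of at
most $\Lambda$ coordinates, such that every later point differs from $z$
in a coordinate of $I(z)$.

In each active pair, the token with the earlier position $z$ picks a
coordinate of $I(z)$ in which it differs from its partner. It moves by
one unit to remove this difference, and \emph{collects} the corresponding
end. For every active token we record whether it moved, the index in its
list and the sign of the move, and whether it is still active. From these
data the decoder can follow the process.

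A piece with $i$ edges takes $2i$ rounds, so this part has
$O(\nu\log\Lambda)$ bits. Afterwards the decoder knows the set $E(x)$ of
ends collected by each token $x$. For partners $x$ and $y$, the sets
$E(x)$ and $E(y)$ partition the ends used by their piece.

\paragraph{Arcs inside a piece.}
Call an arc of a piece \emph{crossing} if its two ends were collected by
different tokens. For each collected end we record whether its arc is
crossing, and the rank of the other end of the arc within the set
$E(\cdot)$ containing it. These sets have at most $2\Lambda$ elements, so
this takes $O(\nu\log\Lambda)$ bits. All non-crossing arcs are now known.

In each piece with at least two crossing arcs, declare two of them to be
twins. The decoder is given one of the twins. This arc shows that the two
tokens are partners, and then the ranks give all arcs of the piece. It
remains to treat the pieces with exactly one crossing arc.

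\paragraph{Isolated edges.}
Consider the isolated edges whose arc is crossing. Each of their nodes
$x$ carried one token, which collected one end $h(x)$. Let $X$ be the set
of these nodes for which $h(x)$ is a tail end, and $Y$ the set for which
it is a head end. Define a bipartite graph $\Gamma$ on $X\cup Y$ as
follows. Join $x$ to $y$ if the vertices of the two nodes can be
perfectly matched among themselves, using exactly one labelled edge,
whose arc has ends $h(x)$ and $h(y)$. The decoder can construct $\Gamma$.

The matching $M$ induces a perfect matching of $\Gamma$, and none of its
edges leaves the union of the nodes in $X\cup Y$. So \emph{every} perfect
matching of $\Gamma$, completed by $M$ outside this union, gives a tour.
Suppose that two perfect matchings of $\Gamma$ differ on a single cycle,
of length $2i$. Their tours differ by a cyclic permutation of the
successors of $i$ cities. Both tours are $n$-cycles, so they have the
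same sign, and $i$ is odd.

By Lemma~\ref{lem.even} in the appendix, $\Gamma$ has at most
$\Lambda^\nu$ perfect matchings. We record which one is induced by $M$,
using $O(\nu\log\Lambda)$ bits.

\paragraph{Recursion.}
Let $K\subseteq\tau$ be the set of arcs determined above, including
$L_0$. By \eqref{eq.pieces}, $|\tau\setminus K|\le3\nu/4$. The perfect
matchings of the original graph $H$ whose tours contain $K$ are those
which maximize $K\cdot\ell(M)$. By duality they are the perfect matchings
of a subgraph $H'$, which the decoder can construct. Append the record of
$\tau$ in $H'$, and add its twins. These lie outside $K$, so they are
disjoint from the twins already chosen.

The first four parts have at most $C_0\nu\log\Lambda$ bits, for an
absolute constant $C_0$. The induction closes with $C_1=4C_0$, and
Lemma~\ref{lem.twins} is proved.

\section{Counting of spin configurations}
\label{sec.count}

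Order $\Sigma$ arbitrarily, and let $\sigma(\tau)$ be the first $\sigma$
with $\tau\in\cT_\sigma$. There may be $2^t$ spin configurations. We show
that far fewer are needed for the tours which share most of their arcs,
however large $N$ is.

\begin{lemma}\label{lem.count}
Let $\kappa$ be obtained from a tour by deleting $m\ge1$ arcs, and put
$t'=\max(t,m)$. On the tours containing $\kappa$, the function
$\sigma(\tau)$ takes at most $2^m(\mathrm{e}\,t'/m)^{2m}$ values.
\end{lemma}

We represent matchings by a generic determinant \cite{Edm}, and shrink it
to the marked entries, as in Wahlstr\"om's compression \cite{Wah}. Then
we compute the dimension of a space of Taylor expansions in two ways, in
the spirit of the method of partial derivatives \cite{NW}.

Let $d=2\cdot\mathbf 1-\kappa$. Take indeterminates $q$, $z_e$ for each
edge $e$ of $G$, and $x_\alpha$ for each arc $\alpha\notin\kappa$. Let
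$W$ be the matrix of dimension $N$ with entries
\[
W_e=z_e\,q^{w_e(d)}\prod_{\alpha\notin\kappa}x_\alpha^{(\ell_e)_\alpha}
\]
on the edges of $G$, and zero elsewhere. For $\sigma\subseteq Z$, let
$D_\sigma$ be the sum of the terms of $\det W$ which come from perfect
matchings with $M\cap Z=\sigma$.

Let $\mathbb F=\mathbb Q(z,q)$ and substitute $x_\alpha=1+y_\alpha$. We
work in the ring $\mathcal R$ of polynomials in $y$ over $\mathbb F$,
modulo all monomials of degree greater than $m$. Each $x_\alpha$ is
invertible in $\mathcal R$, so negative exponents make sense.

\subsection{Linear independence}

By \eqref{eq.dom}, an allowed matching has
\[
w(M;d)=p(M)+\sum_{\alpha\notin\kappa}\ell(M)_\alpha\ge n+m .
\]
Equality holds exactly when $p(M)=n$ and the tour $\ell(M)$ contains
$\kappa$. So, for $\sigma\in\Sigma$, the coefficients of
$q^{-n-m}D_\sigma$ are polynomials in $q$, and at $q=0$ we obtain
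\[
P_\sigma=\sum_{M\in\cM_\sigma,\ \ell(M)\supseteq\kappa}
\pm\prod_{e\in M}z_e\prod_{\alpha\in\ell(M)\setminus\kappa}x_\alpha .
\]
This is a polynomial of degree at most $m$ in $x$, so nothing of it is
lost in $\mathcal R$. Different matchings have different monomials in
$z$, so there is no cancellation.

If $\tau\supseteq\kappa$, the monomial
$\prod_{\alpha\in\tau\setminus\kappa}x_\alpha$ occurs in
$P_{\sigma(\tau)}$, and in no $P_\sigma$ with $\sigma$ earlier than
$\sigma(\tau)$. Hence the polynomials $P_\sigma$, for the values $\sigma$
that we are counting, are linearly independent over $\mathbb Q(z)$. A
minor which is non-zero at $q=0$ is non-zero. So the corresponding
$D_\sigma\in\mathcal R$ are linearly independent over $\mathbb F$.

\subsection{A small spanning set}

Multiply each marked entry $W_e$ by a new indeterminate $u_e$. The
resulting matrix is $W+USV$, where $S=\mathrm{diag}(u_e-1)_{e\in Z}$, and
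$U$, $V$ are matrices over $\mathcal R$ of sizes $N\times t$ and
$t\times N$. Since $G$ has a perfect matching, $\det W$ is non-zero at
$y=0$, and $W$ is invertible over $\mathcal R$. With $B=VW^{-1}U$, a
matrix of dimension $t$, we get
\[
\sum_{\sigma\subseteq Z}D_\sigma\prod_{e\in\sigma}u_e
=\det(W+USV)=\det W\,\det(I+SB).
\]
Comparing coefficients, each $D_\sigma/\det W$ is an integer combination
of principal minors of $B$.

Write $B=B_0+\dots+B_m$, with $B_i$ homogeneous of degree $i$ in $y$.
Expand a minor of $B$ by linearity in each row, and then apply the
Laplace expansion along the rows taken from $B_0$. The result is an
$\mathbb F$-linear combination of the determinants
\[
\det\big[(B_{i_r})_{rc}\big]_{r\in J,\ c\in J'},\qquad
J,J'\subseteq Z,\quad |J|=|J'|,\quad i_r\ge1 .
\]
Such a determinant vanishes in $\mathcal R$ unless $\sum_r i_r\le m$. For
$|J|=j$ this leaves $\binom mj$ choices of the degrees. So all the
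$D_\sigma$ lie in a space of dimension at most
\[
\sum_{j=0}^m\binom mj\binom tj^2\le2^m(\mathrm{e}\,t'/m)^{2m},
\]
which proves Lemma~\ref{lem.count}.

\section{Proof of the lower bound}
\label{sec.low}

The idea is to erase a small fraction of the arcs of a tour. Few pairs of
twins are then lost, so the missing arcs must be specified almost
entirely by the spins.

Let $2\le m\le n$. Choose a tour $\tau$ and a set of $m$ cities,
uniformly and independently. Erase the arcs of $\tau$ which leave these
cities, and call $\kappa$ what remains. Given $\kappa$, the tour is
uniform among the $(m-1)!$ tours containing $\kappa$.

Apply Lemma~\ref{lem.twins} to $\tau$ in $G_{\sigma(\tau)}$. There are at
most $n/2$ pairs of twins, and each is entirely erased with probability
at most $(m/n)^2$. By Markov's inequality, with probability at least
$1/2$ no more than $m^2/n$ pairs are entirely erased. Fix a $\kappa$ for
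which this holds for at least $(m-1)!/2$ of the tours containing it.

Each of these tours is determined by $\sigma(\tau)$, by its record, and
by a list of $\lfloor m^2/n\rfloor$ of its arcs which meets all the
erased pairs. Therefore, by Lemma~\ref{lem.count},
\[
\tfrac12(m-1)!\ \le\
2^m(\mathrm{e}\,t'/m)^{2m}\cdot\Lambda^{C_1n}\cdot n^{2m^2/n}.
\]
The left side is at least $(m/2\mathrm{e})^m$. Taking $m$-th roots,
\begin{equation}\label{eq.main}
t'^{\,2}\ \ge\ \frac{m^3}{4\mathrm{e}^3}\,\Lambda^{-C_1n/m}\,n^{-2m/n}.
\end{equation}

Now assume the hypotheses of Theorem~\ref{th.low}. If $\delta_0$ is
small, they force $n$ to be large, and $n^\delta\ge\log n$. Thus
$\Lambda\le n^{2\delta}$, $4\mathrm{e}^3\le n^\delta$ and
$\delta\ge1/\log n\ge n^{-\delta}$. Take $m=\lceil n\sqrt\delta\,\rceil$,
which is at most $2n\sqrt\delta$. Then \eqref{eq.main} gives
\[
t'^{\,2}\ \ge\ n^{3-(2C_1+7)\sqrt\delta}.
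\]
For small $\delta_0$ this implies $t'>n\ge m$, so $t'=t$. This proves
Theorem~\ref{th.low}.

\subsection{Encodings in which the spins determine the tour}

In the reduction of \cite{CFS}, and in that of section~\ref{sec.up}, the
solution is read from the spins alone. Suppose more generally that each
$\cT_\sigma$ has at most one element. Then Lemma~\ref{lem.count}, with
$m=n$, gives directly $(n-1)!\le2^n(\mathrm{e}\,t'/n)^{2n}$. For these
encodings $t=\Omega(n^{3/2})$, with no restriction on $N$.

\subsection{Symmetric and metric distances}

The exponent is unchanged if the encoding only has to be correct on
symmetric metric instances. We use the standard doubling of cities
\cite{JV}. Given $d$, put $\Delta=1+\sum_\alpha d_\alpha$. On the $2n$
points $a^\pm$, let the distance be $2\Delta$ between $a^+$ and $a^-$,
$3\Delta+d_{ab}$ between $a^+$ and $b^-$ for $a\ne b$, and $4\Delta$
between points of equal sign. All distances lie in $[2\Delta,4\Delta]$,
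so they form a metric.

A cycle through all the points which uses the $n$ edges $a^+a^-$, and no
edge between equal signs, corresponds to a tour $\tau$. It has length
$5n\Delta+\tau\cdot d<(5n+1)\Delta$. Any other such cycle has length at
least $(5n+1)\Delta$. Substitute these distances in an encoding for $2n$
points, and subtract $5n\Delta$ from all weights in one row. The result
is an encoding of the $n$-city TSP with the same $N$ and $t$, to which
Theorem~\ref{th.low} applies.

\section{Conclusion and perspectives}

We have measured the distance between TSP and One-in-Two Assignment, for
encodings with integer affine weights. The construction of
section~\ref{sec.up} has dimension $O(n^{3/2}\log^2n)$, well below the
number of arcs. In section~\ref{sec.twins} we showed that, at fixed spins
and up to a short record, an Assignment instance can only make choices
which are displayed by two arcs of the tour. In section~\ref{sec.count}
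we showed that $t\ge m$ marked entries provide at most $O((t/m)^2)$
choices for each of $m$ missing arcs. Section~\ref{sec.low} combines the
two facts. The linear reduction of \cite{CFS} therefore cannot be
extended to TSP within this class, even with $2^{n^{o(1)}}$ unconstrained
rows and columns.

Several questions remain open. The two bounds on the dimension differ by
a factor $2^{O(\sqrt{\log n\log\log n})}$. Integrality of the
coefficients is used in \eqref{eq.dom} and in the construction of the
labels, and we do not know whether fractional coefficients help. Finally,
our argument concerns the weighted problem. It gives no bound for
reductions from Hamiltonian Circuit to One-in-Two Matching which preserve
only the answer.

\appendix
\section{Two elementary lemmas}

Both statements are known, and we include the proofs. The first is the
halving bound for recursive teaching sets (see \cite{DFSZ}).

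\begin{lemma}\label{lem.order}
A finite set $V$ of integer vectors can be ordered, and each $z\in V$ can
be given a set $I(z)$ of at most $\log|V|$ coordinates, so that every
later point differs from $z$ in a coordinate of $I(z)$.
\end{lemma}

Choose a coordinate which is not constant on $V$, and keep only the
points taking its least frequent value. At most half of the points
remain. After at most $\log|V|$ such steps a single point $z$ is left.
Put it first, let $I(z)$ be the set of coordinates used, and repeat on
$V\setminus\{z\}$.

The second rests on the fact that a logarithmic out-degree forces an even
directed cycle (see \cite{Tho}).

\begin{lemma}\label{lem.even}
Let $\Gamma$ be a bipartite graph with $j\ge1$ vertices on each side, in
which no two perfect matchings differ on a single cycle of length
divisible by four. Then $\Gamma$ has at most $(1+\log j)^j$ perfect
matchings.
\end{lemma}

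We may assume that there is a perfect matching, and that it is the
diagonal. The other entries form a digraph on $j$ vertices. Suppose that
all out-degrees exceed $\log j$. In a random two-colouring, a given
vertex has no out-neighbour of the other colour with probability less
than $1/j$. So in some colouring every vertex has such a neighbour.
Following these neighbours we find an even directed cycle. This is an
alternating cycle of length divisible by four, which is excluded.

Hence some row has at most $1+\log j$ entries. For each of them, delete
its row and column. The remaining graph satisfies the same hypothesis,
and the bound follows by induction.

\end{document}
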